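# Matching Bounds for Learning from Noisy Examples under Log Loss: Information Ratios and Hellinger Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gentile and Helmbold bound sample size from below by a ratio, maximized over priors: the information needed for learning, divided by the information in one example. We prove a converse for expected log (Kullback–Leibler) loss. It holds for every class of conditional densities that contains the target, given i.i.d. examples, and it needs no bound on likelihood ratios. The ratio determines every polynomial rate up to constant factors, and it is tied to a local entropy of the class.

As a consequence, a class has finite minimax log loss of order $O(1/(m+1))$ at all sample sizes $m\ge0$ if and only if its Hellinger doubling dimension $D$ is finite. For large $D$ the constant in this rate lies between order $D/\ln D$ and order $D\ln D$, and both extremes occur. For an unknown distribution on a countable domain, we obtain matching sample size bounds whenever all concepts agree on some instance.

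## 1 Introduction

A technique for proving lower bounds is most useful when we know how much it can miss. Gentile and Helmbold [9] derived lower bounds for several noise models from a single principle. Draw the target from a prior, compute how much information an accurate hypothesis must carry about it, divide by the information in one example, and choose the prior that makes the quotient largest. We ask whether a class can be hard to learn for a reason that this quotient does not detect.

We study the question with accuracy also measured in units of information. The learner must predict the distribution of the noisy label, and it pays the Kullback–Leibler divergence from the true distribution. This setting covers concepts under any specified i.i.d. label noise, probabilistic concepts [16] and density estimation. Throughout, the target belongs to the class and we bound the expected loss. The instance distribution is either known, or is an arbitrary unknown distribution on a countable domain.

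Le Cam [17] and Birgé [4] showed that a class of densities with Hellinger doubling dimension $D$ can be learned from $m$ examples to squared Hellinger error $O(D/m)$. The theory for log loss is less complete, because this loss is unbounded and has no triangle inequality. Yang and Barron [18] give an upper bound in terms of global Kullback–Leibler covers, which loses a factor $\ln m$ on parametric classes. Their lower bounds require the divergence to be comparable to a squared metric. Haussler and Opper [13] characterize cumulative loss by Hellinger entropy under a moment condition on likelihood ratios. Bilodeau, Foster and Roy [3] treat bounded conditional densities up to logarithmic factors. Jia, Polyanskiy and Wu [15] obtain constant factors for classes of Gaussian mixtures, by proving that the two losses are comparable there. We use none of these conditions.

Let $m(\epsilon)$ be the sample size needed for expected loss $\epsilon$, and let $\rho(\epsilon)$ be the information ratio. Our first result (Theorem 4) is
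$$\rho(\epsilon)\le m(\epsilon)\le 4\sum_{j\ge-1}\rho(2^j\epsilon).$$
Hence the ratio misses only a constant factor when it grows polynomially in $1/\epsilon$. We then express the ratio through the number of Kullback–Leibler balls needed to cover a ball of twice their radius, counted fractionally (Theorem 6).

Our main application is that Le Cam's condition is exactly the right one for log loss. Let $r_m$ be the minimax loss and let $\Lambda=\sup_{m\ge0}(m+1)r_m$. We prove (Theorem 8) that for every class
$$\Lambda=O\big((D+1)\ln(D+2)\big)\qquad\text{and}\qquad D=O\big((\Lambda+1)\ln(\Lambda+2)\big).$$
This holds even if the divergence between any two distinct members of the class is infinite. Neither logarithm can be removed (Theorem 9). For Hellinger loss itself, finite dimension is sufficient but not necessary (Section 5.4). We also find the exact worst-case rate for classes with Hellinger entropy $O(s^{-\alpha})$, $0<\alpha<2$ (Theorem 10).

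When the instance distribution is unknown and all concepts agree on some instance, the sum above collapses to $m(\epsilon)\le8\rho(\epsilon/2)$. Without such an instance, a bound of the same form holds for $K$ labels with an additional term $O(K/\epsilon)$ (Theorem 11). Finally, we show that the classes that cannot be learned to error $O(1/m)$ under classification noise are exactly those that cannot be learned to log loss $O(1/m)$ without noise (Corollary 12).

Section 2 gives the definitions. Section 3 proves the converse for the ratio, and Section 4 relates the ratio to local entropy. Section 5 contains the applications.

## 2 Preliminary definitions and notation

Information is measured in nats. Let $\mathcal X$ be a space of instances, and let $\mathcal Y$ be a space of labels with a $\sigma$-finite measure $\nu$. A *hypothesis* is a measurable conditional density $h(y\mid x)$ with respect to $\nu$. A *class* $\mathcal C$ is a nonempty set of hypotheses, called *concepts*. A concept therefore includes the effect of the noise. An *example* for the target $c$ is a pair $(X,Y)$ with $X\sim P$ and $Y\sim c(\cdot\mid X)$. Density estimation is the case in which $\mathcal X$ is a single point.

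The *loss* and the *Hellinger distance* are defined by
$$L_P(c,h)=\iint c\ln\frac ch\,d\nu\,dP,\qquad \mathsf h_P(c,h)^2=\iint(\sqrt c-\sqrt h)^2\,d\nu\,dP .$$
The word *ball* always means a set $B_P(q,r)=\{c\in\mathcal C:L_P(c,q)\le r\}$, whose center $q$ may be any hypothesis. The word *diameter* always refers to $\mathsf h_P$.

The distribution $P$ ranges over a set $\mathbb P$. In the *known* case, which is the case considered in [9], $\mathbb P=\{P\}$. In the *unknown* case, $\mathcal X$ is countable and $\mathbb P$ consists of all distributions on it. Results hold in both cases unless we say otherwise.

**Definition 1** *A learning function $A$ maps a sample $S$ of $m$ independent examples measurably to a hypothesis. The minimax loss and the sample complexity are*
$$r_m=\inf_A\sup_{P\in\mathbb P,\ c\in\mathcal C}E\,L_P(c,A(S)),\qquad m(\epsilon)=\inf\{m\ge0:r_m\le\epsilon\}.$$

A *prior* $\pi$ is a finitely supported distribution on $\mathcal C$. We write $C\sim\pi$ for the random target, which is independent of the instances. A *description* of $C$ is a random variable $W$ that is independent of the examples under consideration, given $C$. The posterior mixture minimizes expected loss, so
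$$I(C;Y\mid X,W)=\min E\,L_P(C,h_W),\tag{1}$$
where the minimum is over hypotheses chosen as a function of $W$.

**Definition 2** *The information in one example, and the information required for accuracy $\epsilon$, are*
$$I(P,\pi)=I(C;Y\mid X),\qquad R(P,\pi,\epsilon)=\inf\{I(C;W):I(C;Y\mid X,W)\le\epsilon\}.$$
*The information ratio is*
$$\rho(\epsilon)=\sup_{P\in\mathbb P,\ \pi}\frac{R(P,\pi,\epsilon)}{I(P,\pi)},$$
*with $0/0=0$.*

This is the ratio in inequality (3) of [9], with log loss as the criterion for learning. It refers to a single example only. Note that $R(P,\pi,\epsilon)=0$ when $I(P,\pi)\le\epsilon$.

We need two standard tools, both proved in the appendix. The first compares the two losses (see, e.g., [5]). Put $\varphi(u,v)=u\ln(u/v)-u+v$, so that $L_P(c,h)=\iint\varphi(c,h)\,d\nu\,dP$.

**Lemma 1** *For $u,v\ge0$ we have $\varphi(u,v)\ge(\sqrt u-\sqrt v)^2$. If $u\le av$ with $a\ge1$, then $\varphi(u,v)\le(2+\ln a)(\sqrt u-\sqrt v)^2$.*

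In particular, a ball of radius $r$ has diameter at most $2\sqrt r$.

The second tool combines a minimax argument (compare [10]) with the leave-one-out argument of [12]. A *design* is a random sequence of instances $X^k=(X_1,\dots,X_k)$. It is required to be i.i.d. from $P$ in the known case, and merely exchangeable in the unknown case. Given $C$ and the design, the labels $Y_i\sim C(\cdot\mid X_i)$ are independent. Define
$$b_t=\sup I(C;Y_{t+1}\mid X^{t+1},Y^t),$$
where the supremum is over priors and designs of length $t+1$.

**Lemma 2** *For every $m\ge0$ we have $r_m\le b_m$, with equality in the known case.*

## 3 The information ratio and its converse

We begin with a form of the mixture bound of Barron [2] and Yang and Barron [18]. Its statement in terms of rate and distortion appears, for cumulative loss, in Jeon and Van Roy [14].

**Lemma 3** *If $X^k$ is a design in which each instance has distribution $P$, then for every prior $\pi$ and every $\gamma>0$,*
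$$I(C;Y_k\mid X^k,Y^{k-1})\le\gamma+\frac{R(P,\pi,\gamma)}k .$$

*Proof.* Set $g_i=I(C;Y_i\mid X^k,Y^{i-1})$. The labels are independent given $C$ and $X^k$, so removing $Y_1$ from the conditioning cannot decrease $g_{i+1}$. By exchangeability the resulting quantity is $g_i$. Hence $g_1\ge\dots\ge g_k$. For any description $W$,
$$kg_k\le I(C;Y^k\mid X^k)\le I(C;W)+I(C;Y^k\mid X^k,W)\le I(C;W)+k\,I(C;Y_1\mid X_1,W).$$
Now optimize over $W$. □

A single application of this bound charges the learner for describing the target from scratch. This is the source of the factor $\ln m$ for parametric classes. We apply it repeatedly, each time to the current posterior. The ratio is a supremum over all priors, so it also controls the posteriors, and the cost of each new description is proportional to the loss that remains.

**Theorem 4** *For every class and every $\epsilon>0$,*
$$\rho(\epsilon)\le m(\epsilon)\le4\sum_{j\ge-1}\rho(2^j\epsilon).$$
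*In the known case we also have $m(\epsilon)\le m(2\epsilon)+4\rho(\epsilon/2)$.*

*Proof.* The lower bound is the argument of [9]. Suppose $r_m\le\epsilon$, fix $P$ and $\pi$, and let $W$ be an independent sample of size $m$. Then $I(C;Y\mid X,W)\le\epsilon$ by (1), and $I(C;W)\le mI(P,\pi)$. Thus $\rho(\epsilon)\le m$.

For the upper bounds, take a prior and a design of length $t+k$, and condition on the first $t$ examples. The target now has a posterior $\pi'$. The remaining instances form a design that is independent of the target and has some marginal $P'\in\mathbb P$. By Lemma 3, the conditional information in the last label is at most
$$\gamma+\rho(\gamma)\,I(P',\pi')/k .$$
The average of $I(P',\pi')$ over the first $t$ examples is $I(C;Y_{t+1}\mid X^{t+1},Y^t)\le b_t$. Therefore
$$b_{t+k-1}\le\gamma+\frac{\rho(\gamma)}k\,b_t .$$
When $\rho(r/2)$ is finite, choosing $\gamma=r/2$ and $k=\lfloor4\rho(r/2)\rfloor+1$ gives
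$$b_t\le2r\quad\Longrightarrow\quad b_{t+\lfloor4\rho(r/2)\rfloor}\le r.\tag{2}$$
Together with Lemma 2, this proves the last statement of the theorem.

It remains to start the recursion. We have $b_0=\sup_{P,\pi}I(P,\pi)$, and Lemma 3 with $k=1$ gives $R(P,\pi,r)\ge I(P,\pi)-r$. So if $b_0=\infty$, then $\rho(r)\ge1$ for all $r$ and the sum in the theorem is infinite. Otherwise choose $J\ge0$ with $b_0\le2^J\epsilon$, apply (2) with $r=2^{J-1}\epsilon,\dots,2\epsilon,\epsilon$, and use Lemma 2. □

For any $a>0$, it follows that $\sup_\epsilon\epsilon^am(\epsilon)$ and $\sup_\epsilon\epsilon^a\rho(\epsilon)$ agree up to a factor depending only on $a$. In the known case, if $m(\epsilon)$ is finite and $m(2\epsilon)\le(1-\beta)m(\epsilon)$, then $m(\epsilon)\le4\rho(\epsilon/2)/\beta$.

**Remark 1** *The sum cannot always be replaced by its largest term. Let $P$ be uniform on $n\ge2$ points, and let $\mathcal C$ consist of all noise-free Boolean labelings. Then $r_m=(1-1/n)^m\ln2$, so $m(\epsilon)$ has order $n\ln(1/\epsilon)$ for small $\epsilon$. On the other hand $\rho(\epsilon)\le n$, because $H(C)\le nI(P,\pi)$ for every prior.*

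## 4 Bounding the ratio by local entropy

In [9], a subclass is well separated if no hypothesis is close to two of its members. We use a local and fractional version of this notion.

**Definition 3** *The local entropy $d(\epsilon)$ is the supremum of*
$$-\ln\ \sup_h\ \pi\big(B_P(h,r/2)\big)$$
*over all $P\in\mathbb P$, all $r\ge\epsilon$, and all priors $\pi$ supported in some ball $B_P(q,r)$.*

The function $d$ is nonincreasing. If every ball of radius $r\ge\epsilon$ is covered by $N$ balls of radius $r/2$, then $d(\epsilon)\le\ln N$.

**Lemma 5** *Suppose that $\pi$ is supported in a ball of radius $r$. Then there is a finite-valued description $W$ with $I(C;W)\le d(r)$ such that each posterior given $W$ is supported in a ball of radius $r/2$.*

*Proof.* Let $G$ be the support of $\pi$. There are finitely many sets of the form $G\cap B_P(h,r/2)$, and every prior on $G$ gives mass at least $e^{-d(r)}$ to one of them. By von Neumann's minimax theorem, there is a distribution $\mu$ on these sets under which each $c\in G$ is covered with probability at least $e^{-d(r)}$. (If $d(r)=\infty$, take $W=C$ instead.)

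Given $C=c$, draw $W$ from $\mu$ conditioned on containing $c$. Each of these conditional laws has divergence at most $d(r)$ from $\mu$. Hence $I(C;W)\le d(r)$. □

The lower bound in the next theorem is a version of Fano's inequality, of the kind used in [19, 7].

**Theorem 6** *For every class and every $\epsilon>0$,*
$$\frac{d(5\epsilon)-\ln4}{10}\ \le\ \sup_{r\ge\epsilon}\,r\,m(r)\ \le\ 16\big(d(\epsilon)+\ln4\big).$$

*Proof.* For the upper bound we first show that
$$\epsilon\,\rho(\epsilon)\le d(2\epsilon)+\ln4.\tag{3}$$
Fix $P$ and $\pi$ with $I=I(P,\pi)>\epsilon$. Let $q=\sum_c\pi(c)\,c$, so that $E\,L_P(C,q)=I$. Let $J$ be the least integer $j\ge0$ with $L_P(C,q)\le2^j\epsilon$. Since $2^{j-1}\ge j$, we have $EJ\le I/\epsilon$. Comparing the law of $J$ with the probabilities $2^{-j-1}$ gives
$$H(J)\le(1+EJ)\ln2\le(I/\epsilon)\ln4 .$$
Reveal $J$, and then apply Lemma 5 to the successive posteriors, $J$ times in all. The resulting description $W$ places $C$ in a ball of radius $\epsilon$, so $I(C;Y\mid X,W)\le\epsilon$ by (1). By the chain rule,
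$$I(C;W)\le H(J)+d(2\epsilon)\,EJ .$$
This proves (3). Theorem 4 now gives
$$m(r)\le4\sum_{j\ge-1}\frac{d(r)+\ln4}{2^jr}=\frac{16\,(d(r)+\ln4)}r,$$
and the upper bound follows.

For the lower bound, let $\pi$ be supported in $B_P(q,r)$, and put $p=\sup_h\pi(B_P(h,r/2))$. By (1), $I(P,\pi)\le r$. We may assume that $m=m(r/5)$ is finite. Some learning function then has expected loss at most $r/4$ from $m$ examples.

By Markov's inequality, the event $L_P(C,A(S))\le r/2$ has probability at least $1/2$. If $C$ and $S$ were independent, it would have probability at most $p$. The data processing inequality gives
$$\tfrac12\ln(1/p)-\ln2\le I(C;S)\le mr .$$
Thus $\ln(1/p)\le10\,(r/5)\,m(r/5)+\ln4$. Take the supremum over $P$, $\pi$ and $r\ge5\epsilon$. □

## 5 Applications

We first replace local entropy by quantities that depend only on the Hellinger metric. We then turn to unknown distributions and to classification noise.

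### 5.1 Finite Hellinger dimension

**Definition 4** *The Hellinger doubling dimension of $\mathcal C$ is the least $D\in[0,\infty]$ with the following property. For every $P\in\mathbb P$ and $s>0$, each subclass of diameter at most $s$ is a union of at most $e^D$ subclasses of diameter at most $s/2$.*

Two concepts that are close in Hellinger distance may have infinite divergence. Nevertheless, a set of small diameter and small entropy lies in a small ball, provided that the center mixes nets from all scales. The proof is a chaining argument in the spirit of Dudley [8].

**Lemma 7** *Fix $P$, and let $G\subseteq\mathcal C$ have diameter at most $s$. Let $1=N_0\le N_1\le\cdots$. Suppose that for each $j$ there is a set $T_j\subseteq G$ with $|T_j|\le N_j$ such that every member of $G$ is within distance $2^{-j}s$ of a member of $T_j$. Then $G$ lies in a ball of radius*
$$s^2\Big(21+16\sum_{j\ge1}4^{-j}\ln N_j\Big).$$

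*Proof.* Define
$$q=\sum_{j\ge0}\frac{2^{-j-1}}{|T_j|}\sum_{g\in T_j}g ,$$
and fix $c\in G$. Squared Hellinger distance is convex, so $\mathsf h_P(c,q)^2\le s^2$.

Put $a_j=2^{j+3}N_j$ and $E_j=\{(x,y):c>a_jq\}$. These sets decrease with $j$. Choose $g_j\in T_j$ within distance $2^{-j}s$ of $c$. By the definition of $q$, we have $g_j\le a_jq/4$. So on $E_j$ we have $c>4g_j$, and hence $c\le4(\sqrt c-\sqrt{g_j})^2$. Therefore
$$\iint_{E_j}c\,d\nu\,dP\le4\cdot4^{-j}s^2 .$$
In particular $\bigcap_jE_j$ is a null set.

Outside $E_0$, Lemma 1 gives $\varphi(c,q)\le(2+\ln8)(\sqrt c-\sqrt q)^2$. On $E_j\setminus E_{j+1}$ we have $q<c\le a_{j+1}q$, so $\varphi(c,q)\le c\ln a_{j+1}$. Adding these contributions,
$$L_P(c,q)\le(2+\ln8)s^2+4s^2\sum_{j\ge0}4^{-j}\big((j+4)\ln2+\ln N_{j+1}\big).$$
Since $\sum_{j\ge0}(j+4)4^{-j}=52/9$, the terms that do not involve $N_{j+1}$ total less than $21s^2$. □

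If the dimension is $D$, we may take $N_j=e^{jD}$. Since $\sum_jj4^{-j}=4/9$,
$$\text{every subclass of diameter at most }s\text{ lies in a ball of radius }(8D+21)s^2.\tag{4}$$

**Theorem 8** *Let $\mathcal C$ be any class, let $D$ be its Hellinger doubling dimension, and let $\Lambda=\sup_{m\ge0}(m+1)r_m$. Then $\Lambda$ is finite if and only if $D$ is finite. Moreover, for a universal constant $K_0$,*
$$\Lambda\le K_0(D+1)\ln(D+2),\qquad D\le K_0(\Lambda+1)\ln(\Lambda+2).$$

*Proof.* Since $m(\epsilon)>m$ exactly when $r_m>\epsilon$, we have $\Lambda=\sup_{\epsilon>0}\epsilon\,m(\epsilon)$. Put $d_0=\sup_{\epsilon>0}d(\epsilon)$. By Theorem 6,
$$(d_0-\ln4)/10\le\Lambda\le16(d_0+\ln4).\tag{5}$$
So it suffices to compare $d_0$ with $D$.

Suppose that $D$ is finite. Set $\kappa=8D+21$ and $j=\lceil\log_4(8\kappa)\rceil$. A ball of radius $r$ has diameter at most $2\sqrt r$. It is therefore a union of at most $e^{jD}$ subclasses of squared diameter at most $4r\cdot4^{-j}\le r/(2\kappa)$. By (4), each of these lies in a ball of radius $r/2$. Thus $d_0\le jD$, and (5) gives the first inequality.

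Now suppose that $d_0$ is finite. We first bound the dimension $D'$ of a finite subclass $\mathcal C'$, which is certainly finite. Set $\kappa'=8D'+21$ and $j'=\lceil\log_2(64\kappa')\rceil$. Fix $P$ and a subset of $\mathcal C'$ of diameter at most $s$. Inside it, choose a maximal set $G$ whose pairwise distances exceed $s/4$. By maximality, the subset is a union of $|G|$ sets of diameter at most $s/2$.

By (4), applied to $\mathcal C'$, the set $G$ lies in a ball of radius $\kappa's^2$. Start from the uniform prior on $G$ and apply Lemma 5 $j'$ times. We obtain a description $W$ with $I(C;W)\le j'd_0$ that places $C$ in a ball of radius at most $s^2/64$. Such a ball has diameter at most $s/4$, so $W$ determines $C$. Hence $\ln|G|\le j'd_0$, and we conclude that
$$D'\le d_0\big\lceil\log_2\big(64(8D'+21)\big)\big\rceil .$$
This forces $D'\le D_1$ for a number $D_1=O((d_0+1)\ln(d_0+2))$ that does not depend on $\mathcal C'$.

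Finally, take any subclass of $\mathcal C$ of diameter at most $s$. Each of its finite subsets is a union of at most $e^{2D_1}$ sets of diameter at most $s/4$. So a subset whose pairwise distances exceed $s/4$ has at most $e^{2D_1}$ members. Choosing a maximal such subset, as before, shows that $D\le2D_1$. Now (5) gives the second inequality. □

For example, suppose that a class is indexed by a bounded subset of $\mathbb R^k$, and that Hellinger distance is within constant factors of a fixed positive power of the distance between parameters. Then $r_m=O(1/m)$. The densities may be unbounded, and their supports may move with the parameter.

The next theorem shows that the dimension cannot determine $\Lambda$ more precisely, although local entropy does so by (5).

**Theorem 9** *In the known case there are finite noise-free classes with arbitrarily large $D$ for which*

*1. $\Lambda=\Omega(D\ln D)$,*

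*and others, with arbitrarily large $D$, for which*

*2. $\Lambda=O(D/\ln D)$.*

*Proof.* Let $J\ge2$ and $n=2^J$. For $j=1,\dots,J$, take $2^{J-j}$ instances of *level* $j$. Each has probability $p_j$, and its label is a string of $2^j$ bits. There are $n-1$ of these instances in total. The class consists of all deterministic labelings. Any remaining probability is placed on one further instance with a fixed label. The squared distance between two concepts is twice their probability of disagreement.

Consider the learner that repeats the labels it has seen and guesses uniformly elsewhere. It has the same expected loss for every target, and it is optimal for the uniform prior. Therefore
$$r_m=n\ln2\sum_{j=1}^Jp_j(1-p_j)^m.\tag{6}$$
Varying the label at level $J$ gives $2^n$ equidistant concepts, so $D\ge n\ln2$.

1) Take $p_j=1/n$ for all $j$. By (6), $\Lambda\ge nr_{n-1}\ge nJ(\ln2)/e$. It remains to show that $D\le9n\ln2$.

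Consider a subclass in which the largest number of disagreements between two members is $t\ge1$. We must split it into parts in which this number is at most $t/4$. Fix one member, and classify all members by the set of instances on which they differ from it. There are fewer than $2^n$ such sets, each of size at most $t$.

Order each set by decreasing level, and classify further by the labels of all but its first $\lfloor t/4\rfloor$ instances. The $i$th instance in such an order carries at most $2n/i$ bits. So we record at most $t$ labels, each of at most $8n/t$ bits. This gives at most $2^{9n}$ parts, as required.

2) Take $p_j=2^j/(Jn)$, so that each level has probability $1/J$. Put $u_j=(m+1)p_j$, and note that $u_{j+1}=2u_j$. Since $p_j\le1/2$,
$$(m+1)\sum_jp_j(1-p_j)^m\le2\sum_ju_je^{-u_j}\le4\sum_j\int_{u_j/2}^{u_j}e^{-v}\,dv\le4 .$$
By (6), $\Lambda\le4n\ln2$.

The class has $2^{Jn}$ members. In a subclass of half its diameter, disagreement probabilities are at most $1/4$. Each member of such a subclass therefore differs from a fixed member on instances that carry at most $Jn/4$ bits in total. So the subclass has at most $2^{n+Jn/4}$ members, and $D\ge(3J/4-1)\,n\ln2$. Since also $D\le Jn\ln2$, the claim follows. □

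### 5.2 Polynomial entropy

For classes with bounded likelihood ratios, Hellinger entropy $O(s^{-\alpha})$ gives the rate $O(m^{-2/(2+\alpha)})$ [18]. Without that assumption the worst-case exponent is different, and learning may fail at $\alpha=2$.

**Theorem 10** *Say that a class has entropy exponent $\alpha$ if, for some constant $a$ and for all $P\in\mathbb P$ and $s>0$, it is a union of at most $\exp(as^{-\alpha})$ subclasses of diameter at most $s$.*

*1. If $0<\alpha<2$, every class with entropy exponent $\alpha$ has $r_m=O(m^{-(1-\alpha/2)})$.*

*2. If $0<\alpha\le2$, some class with entropy exponent $\alpha$ has $r_m=\Omega(m^{-(1-\alpha/2)})$.*

*The constants may depend on $a$ and $\alpha$.*

*Proof.* 1) For a subclass of diameter at most $s\le\sqrt2$, apply Lemma 7 with $\ln N_j=a2^{\alpha j}s^{-\alpha}$ for $j\ge1$. The series converges, so the subclass lies in a ball of radius $O(s^{2-\alpha})$. In particular the whole class lies in a ball of finite radius. For smaller $r$, the class is covered by $\exp(O(r^{-\alpha/(2-\alpha)}))$ balls of radius $r/2$. Hence $d(\epsilon)=O(\epsilon^{-\alpha/(2-\alpha)})$, and Theorem 6 gives $m(\epsilon)=O(\epsilon^{-2/(2-\alpha)})$ as $\epsilon\to0$.

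2) The construction resembles an example in [13]. Let $\mathcal X$ be a single point. Take disjoint sets $A_1,A_2,\dots$ of nonzero labels with $\log_2|A_i|=\lceil2^{\alpha i}\rceil$. For each $y\in A_i$, include the concept that gives probability $4^{-i}$ to $y$ and the remaining probability to the label $0$.

Such a concept is within distance $\sqrt2\cdot2^{-i}$ of the point mass at $0$. So the concepts with $i\ge i_0$ form a set of diameter at most $2\sqrt2\cdot2^{-i_0}$. There are $\exp(O(2^{\alpha i_0}))$ other concepts. Thus the class has entropy exponent $\alpha$.

Given $m\ge1$, choose the least $i$ with $4^i\ge2m$, and use the uniform prior on the concepts indexed by $A_i$. With probability at least $1/2$, all $m$ labels are $0$ and the posterior is still uniform. By (1),
$$r_m\ge\tfrac12\,4^{-i}\ln|A_i|=\Omega(m^{-(1-\alpha/2)}).\qquad\square$$

### 5.3 Unknown distributions

When the adversary chooses $P$, it can make the informative instances rare. This forces the ratio to grow at least like $1/\epsilon$, and the sum in Theorem 4 becomes geometric.

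**Theorem 11** *Consider the unknown case, and let $\epsilon>0$.*

*1. If all concepts have the same label distribution at some instance, then*
$$\rho(\epsilon)\le m(\epsilon)\le8\rho(\epsilon/2).$$

*2. For every class with $K<\infty$ labels,*
$$\rho(\epsilon)\le m(\epsilon)\le16\rho(\epsilon/2)+45K/\epsilon .$$

*Proof.* The lower bounds are in Theorem 4. For the upper bounds, put $\gamma=\epsilon/2$. Let $r\ge\gamma$ and $\lambda=\gamma/r$, and fix $P$ and $\pi$ with $I=I(P,\pi)>r$. For an instance $x_0$ to be chosen, set $P'=\lambda P+(1-\lambda)\delta_{x_0}$. A description with loss at most $\gamma$ under $P'$ has loss at most $r$ under $P$.

1) Let $x_0$ be the instance on which all concepts agree. Then $I(P',\pi)=\lambda I$ and $R(P,\pi,r)\le R(P',\pi,\gamma)$. Hence $\rho(r)\le\lambda\rho(\gamma)$, and the sum in Theorem 4 is at most $2\rho(\gamma)$.

2) Since $I$ is an average over instances, we can choose $x_0$ with $I(\delta_{x_0},\pi)\le I$. Let $V$ consist of $n=\lfloor K/(\lambda I)\rfloor$ independent labels of $x_0$. Let $g_t$ be the information in a further label of $x_0$ after $t$ of them have been seen. Then
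$$g_t\le\min\Big\{I,\frac K{t+1}\Big\}\le\frac{2IK}{(t+1)I+K}.$$
The bound $K/(t+1)$ comes from Laplace's rule, which predicts $(n_y+1)/(t+K)$ for a label seen $n_y$ times. If that label has probability $p_y>0$, then $E[1/(n_y+1)]\le1/((t+1)p_y)$. By Jensen's inequality, the expected loss of the rule is at most $\ln\frac{t+K}{t+1}\le\frac K{t+1}$.

Summing over $t<n$, we find
$$I(C;V)\le2K\ln(1+nI/K)\le2K\ln(1+1/\lambda).$$
Also $g_n\le\lambda I$. So the posterior $\pi_V$ satisfies $E\,I(P',\pi_V)\le\lambda I+g_n\le2\lambda I$.

Describe $C$ by giving $V$, followed by a nearly optimal description for $(P',\pi_V,\gamma)$. This shows that
$$R(P,\pi,r)\le2K\ln(1+1/\lambda)+2\lambda I\rho(\gamma).$$
Divide by $I>r$ and take $r=2^j\gamma$. For $j\ge0$ we obtain
$$\rho(2^j\gamma)\le2^{-j}\Big(2\rho(\gamma)+\frac{2K}\gamma(j+1)\ln2\Big).$$
The sum over $j\ge0$ is at most $4\rho(\gamma)+(8\ln2)K/\gamma$, and Theorem 4 completes the proof. □

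The ratio in the unknown case is the supremum of the ratios for the individual known distributions. So in part 1 the learner needs at most eight times as many examples as a learner that is told $P$ needs for accuracy $\epsilon/2$ under the worst $P$.

### 5.4 Classification noise

Let $\mathcal F$ be a class of Boolean functions. Let $\mathcal F_\eta$ be the class of concepts obtained by flipping each label with probability $\eta$, as in Angluin and Laird [1]. Gentile and Helmbold showed that noise rules out classification error $O(1/m)$ for unions of intervals, and they asked which classes incur their additional logarithmic factor.

The equivalence of conditions 1 and 2 below is in line with earlier results on doubling dimension and local entropy [6, 20]. The new point is that condition 3 includes $\eta=0$, where likelihood ratios are infinite. For that case, Haussler, Kearns and Schapire [11] bounded the information gain in terms of the VC dimension.

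**Corollary 12** *The following are equivalent.*

*1. $\mathcal F_0$ has finite Hellinger doubling dimension.*

*2. For some (equivalently, every) $\eta\in(0,1/2)$, the class $\mathcal F$ can be learned with expected classification error $O(1/m)$ under classification noise of rate $\eta$.*

*3. For some (equivalently, every) $\eta\in[0,1/2)$, the class $\mathcal F_\eta$ has $r_m=O(1/m)$.*

*Proof.* The squared Hellinger distance between the noisy versions of $f$ and $f'$ is
$$2\big(\sqrt{1-\eta}-\sqrt\eta\big)^2\,P(f\ne f').$$
So the dimension of $\mathcal F_\eta$ is the same for all $\eta\in[0,1/2)$. Since $r_0\le\ln2$, Theorem 8 shows that conditions 1 and 3 are equivalent for each such $\eta$.

Now fix $\eta\in(0,1/2)$. The noisy version of a classifier with error $\epsilon$ has loss $\epsilon(1-2\eta)\ln\frac{1-\eta}\eta$. Conversely, round a hypothesis to its more likely label. At each instance that is then misclassified, the hypothesis has loss at least
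$$\ln2+\eta\ln\eta+(1-\eta)\ln(1-\eta)>0 .$$
Hence conditions 2 and 3 are equivalent for this $\eta$. □

Intervals under the uniform distribution on $[0,1]$ have infinite dimension, because disjoint intervals of equal length are equidistant. Without noise they can be learned with expected classification error $O(1/m)$ [12], and hence with squared Hellinger error $O(1/m)$. They cannot be learned with log loss $O(1/m)$. Thus Theorem 8 would be false with Hellinger loss in place of log loss.

## 6 Conclusions and open problems

Under expected log loss, the information ratio of Gentile and Helmbold has a converse for every class. It leads to a characterization by local entropy and to a necessary and sufficient metric condition for the rate $1/m$.

Our upper bounds are existence results and say nothing about computation. We have not determined the sample size needed for confidence $1-\delta$ when $\delta$ is small, and we have not treated targets outside the class. We also have no converse for classification error in the general model of [9], where the noise may affect the instances and the test distribution may differ from the sampling distribution. In that model an accurate hypothesis need not predict the examples, and the proof of Lemma 3 no longer applies.

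# A Appendix

*Proof of Lemma 1*

The cases $uv=0$ are immediate. Otherwise, by homogeneity, take $v=1$ and $u=z^2$. The lower bound is equivalent to $\ln z\ge1-1/z$. For the upper bound it suffices to show that
$$3z^2-4z+1-2z^2\ln z\ge0\quad(z\le1),\qquad 3z^2-4z+1-2(2z-1)\ln z\ge0\quad(z\ge1).$$
Both functions vanish at $z=1$, and so do their first derivatives. Their second derivatives are $-4\ln z$ and $6-4/z-2/z^2$, which are nonnegative on the respective ranges. □

*Proof of Lemma 2*

Fix a design of length $m+1$, and put $T=(X^{m+1},Y^m)$ and $Y=Y_{m+1}$. The laws of $T$ under all targets are dominated by one probability measure $\mu$. Let $v=\sup_\pi I(C;Y\mid T)$, and assume that $v$ is finite. We show that some predictor of $Y$ from $T$ has expected loss at most $v$ for every target.

Let $\mathcal S$ be the set of nonnegative $\sigma\in L^2(\mu\otimes\nu)$ such that $\int\sigma(t,y)^2\,d\nu(y)\le1$ for almost every $t$. This set is convex, closed and bounded, and hence weakly compact. For a target $c$, put
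$$U=\frac{\sigma(T,Y)}{\sqrt{c(Y\mid X_{m+1})}},\qquad \ell_c(\sigma)=E[-2\ln U]=2E[U-1-\ln U]+2-2EU .$$
Then $EU^2\le1$, so $\ell_c\ge0$, and $\ell_c$ is convex in $\sigma$.

A norm-convergent sequence in $\mathcal S$ has a subsequence that converges almost everywhere. Along it, Fatou's lemma applies to $U-1-\ln U\ge0$, and $EU$ converges because $EU^2\le1$. So $\ell_c$ is lower semicontinuous in norm. Being convex, it is also weakly lower semicontinuous.

Take a finite set $G\subseteq\mathcal C$ and $\xi>0$. Restrict attention to those $\sigma$ for which $\ell_c(\sigma)$ is finite for all $c\in G$. Suppose that none of them has $\max_{c\in G}\ell_c(\sigma)<v+\xi$. By convexity and separation in $\mathbb R^G$, there is then a prior on $G$ under which all of them have average loss at least $v+\xi$.

Mix the Bayes predictor for this prior, with weight $1-\beta$, and the Bayes predictor for the uniform prior on $G$, with weight $\beta$. The mixture has finite loss for every $c\in G$, and its average loss is at most $v-\ln(1-\beta)$. For small $\beta$, its square root contradicts the previous paragraph.

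The weakly closed sets $\{\sigma:\ell_c(\sigma)\le v+\xi\}$, for $c\in\mathcal C$ and $\xi>0$, therefore have the finite intersection property. By compactness they have a common element $\sigma$. Complete $\sigma^2$ to a conditional density by adding the missing mass in the form of a fixed density. This does not increase the loss, and it gives the required predictor.

In the known case, this predictor is a learning function and $v=b_m$. The reverse inequality $r_m\ge b_m$ follows from (1).

In the unknown case, apply the result to each multiset of $m+1$ instances, with the design that lists it in uniformly random order. There are only countably many multisets. On a test instance $x$, the learner uses the predictor for the multiset $\{X_1,\dots,X_m,x\}$. For any $P$, the order of $m+1$ independent instances is uniformly random given their multiset. Hence the expected loss is at most $b_m$. □
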